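# Optimal Regret Under a Waiting Limit and the Price of Server-Side Queues on Generic Service Platforms

Claude

*Autonomous unpublished manuscript*

**Problem definition:** A platform commits each job to a server on arrival, or declines it, and learns the mean rewards from completed services. Over a known horizon $T$, no accepted job may wait more than $\lceil w\ln T\rceil$ slots. We ask for the least regret against the fluid benchmark, and for the loss caused by queueing at the servers. Services take one slot, arrivals are i.i.d. with a known light-tailed law, and no group of job types has an integer total rate. Results are asymptotic in $T$ for a fixed instance with generic rewards.

**Methodology/results:** An explicit linear program gives a critical value $w^*$. For $w<w^*$, the optimal regret is $T^{1-w/w^*+o(1)}$, whether or not the rewards are known. For $w>w^*$, it is $(C+o(1))\ln T$ among policies that attain the optimal exponent at every reward matrix with a unique fluid optimum. We identify $C$ and give one algorithm that attains both bounds. For large $w$, the constant equals that of a platform with no feedback delay. We also find the critical value for a clairvoyant scheduler, which is at least $w^*/2$. Finally, for known rewards, we find the least mean backlog compatible with subpolynomial regret, under both server-side and job-side queues. With $J$ servers and independent Poisson arrivals, the worst ratio of the two is $\Theta(\ln J/\ln\ln J)$.

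**Managerial implications:** In this setting, delayed feedback has no first-order cost. The cost of early commitment appears in waiting time.

Key words: service platforms; matching; online learning; waiting limits; large deviations; queueing

## 1. Introduction

Many service platforms name the provider as soon as a request is made. The request then waits in that provider's queue, and the quality of the match is observed only after service. Digital healthcare platforms work this way, and they often promise a response within a fixed time.

Sun et al. (2023) model such a platform by parallel queues with unknown mean rewards. Their better algorithm has regret $O(\sqrt{T\ln T})$ with queues of size $O(\sqrt T)$. Their bound includes a "learning slowdown" term that grows with the longest queue, and they ask how much this effect contributes to regret. An upper bound cannot settle that question. Nor does it tell a platform how short a wait it can promise, or what it would gain by assigning jobs later.

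We answer these questions with matching upper and lower bounds. We add a waiting limit $\lceil w\ln T\rceil$ to the model, along with the option to decline jobs. The arrival law is known and light-tailed, its rates are in general position, and the rewards are generic. Section 3 makes these conditions precise. Unlike the bound of Sun et al., ours concern a fixed instance as $T$ grows.

We make three contributions.

- **The regret at each waiting limit.** A fully loaded server needs enough queued work to avoid idling and enough free room to accept the jobs that depend on it. These needs define a linear program with value $w^*$. Below $w^*$, the optimal regret exponent is exactly $1-w/w^*$ (Theorem 1). Above it, regret and waiting are both logarithmic.
- **The cost of learning.** We find the optimal coefficient of $\ln T$ among policies with optimal exponents (Theorem 2). It never exceeds the coefficient for a platform without feedback delay. It can be strictly smaller, because less evidence is needed against an alternative assignment that would itself be congested.
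- **The cost of commitment.** With twice the waiting limit, our learning algorithm has a regret exponent no larger than that of a scheduler that knows all mean rewards and future arrivals. The factor two is sharp (Theorem 3). For mean waiting, with known rewards and independent Poisson arrivals, the worst-case price of server-side queues is $\Theta(\ln J/\ln\ln J)$ (Theorem 4).

**Organization.** Section 2 discusses earlier work, and Section 3 sets up the model. Sections 4 and 5 give the algorithms and their analysis. Section 6 compares the two queueing arrangements and discusses the assumptions. Section 7 works through an example, and Section 8 concludes. All proofs are in the E-Companion.

## 2. Literature Review

Learning match rewards in queues is studied by Liu et al. (2020), Hsu et al. (2022) and Sun et al. (2023). The closest instance-dependent result is that of van Kempen et al. (2024). For skill-based queues with exponential services, they prove an $\Omega(\ln T)$ lower bound and an $O((\ln T)^{2\beta})$ upper bound for any $\beta>1$, with no waiting limit. Yang et al. (2025) study the tradeoff between regret and queue length in two-sided pricing.

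For bandits with resource constraints, Flajolet and Jaillet (2015) and Kumar and Kleinberg (2022) obtain logarithmic regret. From Kumar and Kleinberg we take the idea of a target stock that falls near the end of the horizon. Burnetas et al. (2018) obtain an exact constant, expressed through reduced costs, when resource use is deterministic. Our constant for large $w$ has the same form.

Our learning lower bound follows Lai and Robbins (1985) and Graves and Lai (1997), using the argument of Garivier et al. (2019). Salomon et al. (2013) show that tolerating polynomial regret scales the required exploration. In our problem the queues determine that tolerance, and it differs across alternatives. The sequence of guessing, verifying and recovering in Algorithm 2 follows Lattimore and Szepesvári (2017).

With known rewards, logarithmic or polylogarithmic delay tradeoffs appear in Neely (2006) and Huang and Neely (2011). Our control method is closest to Banerjee et al. (2018), who find the optimal loss exponent in a closed network by choosing a resting point that protects every subset of locations. Their analysis builds on the Lyapunov approach of Venkataramanan and Lin (2013). We adapt the resting point to an open system that must avoid both emptying and overflowing. Spencer et al. (2014) quantify the value of future information for admission to one queue.

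The new results here are the joint solution for learning and waiting, and the sharp comparisons of routing with clairvoyant and job-side scheduling.

## 3. Model

**Notations.** Write $L=\ln T$, $q(S)=\sum_{j\in S}q_j$, $[z]^\pm=\max(\pm z,0)$ and $1/\infty=0$. The Bernoulli relative entropy is $\mathrm{kl}$. Sets $S$ in constraints are nonempty. Constants may depend on the instance and on $w$, but not on $T$.

There are $I$ job types and $J$ servers. In slot $t$, $A_i(t)$ jobs of type $i$ arrive, and $|A(t)|$ denotes their total.

**Assumption 1.** *The vectors $A(t)$ are i.i.d. with a known law and an everywhere finite moment generating function. Their means satisfy $\lambda_i>0$ and $\sum_i\lambda_i<J$.*

**Assumption 2.** *No nonempty subset of the rates $\lambda_i$ has an integer sum.*

Assumption 1 covers both the Poisson and the bounded arrivals of Sun et al. (2023). Assumption 2 holds for almost every rate vector.

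A *routing policy* immediately and irrevocably assigns each job to a server or declines it. Each server completes one job per slot, in order of arrival. If $\Gamma_j(t)$ jobs join server $j$ in slot $t$, then

$$Q_j(t)=[Q_j(t-1)+\Gamma_j(t)-1]^+,\qquad Q_j(0)=0.$$

Fix $w>0$. The waiting limit requires $Q_j(t)\le W:=\lceil wL\rceil$ at all times.

Serving type $i$ at server $j$ yields an independent Bernoulli reward with unknown mean $r_{ij}\in(0,1)$, observed on completion. Jobs not served by time $T$ earn nothing. Policies may randomize and depend on $T$.

**Oracle linear program.** The benchmark rate is

$$R^*=\max_{x\ge0}\Big\{\sum_{i,j}r_{ij}x_{ij}:\ \sum_jx_{ij}=\lambda_i\ \ \forall i,\quad x_{0j}+\sum_ix_{ij}=1\ \ \forall j\Big\},\tag{1}$$

where $i$ ranges over $1,\dots,I$ and $x_{0j}$ is the idle rate of server $j$. The regret $\mathrm{Reg}(T)$ is $R^*T$ minus the expected payoff.

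View $x_{ij}$ as an edge between type $i$ and server $j$, and $x_{0j}$ as an edge between a root $0$ and server $j$. Call $r$ *regular* if (1) has a unique solution. Let $N_{ij}$ count the services of pair $(i,j)$, let $N_{0j}$ count the idle slots of server $j$, and let $U_i$ count the unserved jobs of type $i$.

**Lemma 1.** *The positive variables at each vertex of (1) form a spanning tree. Let $r$ be regular, with optimal tree $B(r)$ and dual prices $\alpha_j,\beta_i$. Put $\Delta_{ij}=\alpha_j+\beta_i-r_{ij}$. Then every way of serving the jobs satisfies*

$$\mathrm{Reg}(T)=\sum_{i,j}\Delta_{ij}\,\mathbb EN_{ij}+\sum_j\alpha_j\,\mathbb EN_{0j}+\sum_i\beta_i\,\mathbb EU_i.\tag{2}$$

*The coefficients $\Delta_{ij}$ and $\alpha_j$ vanish on tree edges and are positive on the other edges. All $\beta_i$ are positive.*

From now on, a *tree* means the tree of a vertex of (1). A server is *critical* if it is not adjacent to the root, so that it is fully loaded. The set of critical servers is $\mathcal C$. A *fault* is a service off the tree, an idle slot at a critical server, or an unserved job. By (2), regret is within constant factors of the expected number of faults for $B(r)$.

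Let $\mathcal R_B$ be the set of regular matrices with optimal tree $B$. It is an open convex polyhedron. We call $r\in\mathcal R_B$ *generic* if, for every tree $B'\ne B$, the restriction of $r$ to the pairs in $B$ is not on the boundary of the projection of $\mathcal R_{B'}$ onto those coordinates. The matrices that are not generic lie in finitely many hyperplanes.

**The critical waiting limit.** Fix a tree $B$. For a set $S$ of servers, let $\partial S$ be the set of types with a tree neighbor in $S$. Let $A_S^-$ count one slot's arrivals of those types. Let $A_S^+$ count the arrivals of types whose tree neighbors all lie in $S$.

Feasibility and Assumption 2 give $\mathbb EA_S^->|S|$ for $S\subseteq\mathcal C$, and $\mathbb EA_S^+<|S|$ for every $S$. Hence the exponents

$$\theta_S^-=\sup\{\theta>0:\mathbb Ee^{\theta(|S|-A_S^-)}<1\},\qquad \theta_S^+=\sup\{\theta>0:\mathbb Ee^{\theta(A_S^+-|S|)}<1\}$$

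lie in $(0,\infty]$. By convexity, each defining inequality holds at every smaller positive $\theta$. Define

$$w_B=\min\Big\{v\ge0:\ \exists\, q\in[0,v]^J,\quad q(S)\ge\frac1{\theta_S^-}\ \ \forall S\subseteq\mathcal C,\quad v|S|-q(S)\ge\frac1{\theta_S^+}\ \ \forall S\Big\}.\tag{3}$$

The first family of constraints requires stock against a lull in arrivals. The second requires room for a surge. The critical value is $w^*=w_{B(r)}$. Put

$$a_B=\min\{1,w/w_B\},$$

with $a_B=1$ if $w_B=0$.

## 4. Proposed Algorithms

### 4.1. Target-Stock Algorithm

The first algorithm operates a given tree for $n$ slots, starting and ending empty. It steers the queues toward $g(t)q$, where $q\in[0,w]^J$ and

$$g(t)=\min\{\epsilon t,\ L,\ \epsilon(n-t)\}.$$

Deviations above the target are measured on the scale $s_j^+=w-q_j$. Deviations below it are measured on the scale $s_j^-=q_j$ for $j\in\mathcal C$, and $s_j^-=\infty$ otherwise.

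> **Algorithm 1.** Data: a tree $B$, a length $n$, and parameters $q,p,\epsilon$. In each slot $t$:
>
> **Step 1.** With $Z_j=Q_j(t-1)-g(t-1)q_j$, compute
> $$y_j=\frac{([Z_j]^+)^{p-1}}{(s_j^+)^p}-\frac{([Z_j]^-)^{p-1}}{(s_j^-)^p}.$$
> Send each job to a tree neighbor of its type with the smallest $y_j$.
>
> **Step 2.** Toss a coin with success probability $\epsilon$. On success, the calling procedure may choose one new job as a *test* and send it to any server. It goes ahead of that slot's other arrivals.
>
> **Step 3.** Decline the jobs that would raise $Q_j(t)$ above $W$. Also decline those that would finish after slot $n$, but keep counting these in $Q_j$.

Consider the conditions

$$q(S)>a/\theta_S^-\quad\forall S\subseteq\mathcal C,\tag{4}$$

$$w|S|-q(S)>a/\theta_S^+\quad\forall S.\tag{5}$$

**Proposition 1.** *Let Assumptions 1 and 2 hold, and let $a>0$.*

*(i) If $aw_B<w$, some $q\in[0,w]^J$ satisfies (4) and (5).*

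*(ii) Under (4) and (5), there are $p,\epsilon,K$, independent of $T$, $n$ and the tests, for which the expected number of idle slots at critical servers and the expected number of declined jobs are each at most $K(1+nT^{-a})$. Also, $\mathbb EQ_j(t)\le q_jL+K$.*

*(iii) The bound on idle slots needs only (4) if all $s_j^+$ are replaced by $\infty$. The bound on declined jobs needs only (5) if all $s_j^-$ are replaced by $\infty$.*

Taking $a=1$ shows that regret is bounded when $r$ is known and $w>w^*$.

We define the *final parameters* of a tree $B$ as follows. If $w>w_B$, use those for $a=1$. Otherwise, choose a positive sequence $a_k$ increasing strictly to $a_B$, with constants $K_k$. Use the largest $k\le T$ such that $K_k\le L$, or $k=1$ if there is none. A run of at most $T$ slots without tests then has an expected number of faults at most

$$O(1)\ \text{ if }w>w_B,\qquad T^{1-a_B+o(1)}\ \text{ otherwise}.\tag{6}$$

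### 4.2. Verification-Based Algorithm

The second algorithm guesses the optimal tree and tests the guess while operating it. Set $m_1=\lceil\sqrt L\rceil$, $m_2=\lceil L^2\rceil$ and $\delta=L^{-1/8}$. Write $e$ for a pair $(i,j)$, and let

$$\mathrm{kl}_\delta(u,v)=\min\{\mathrm{kl}(\rho,v):\rho\in[0,1],\ |\rho-u|\le\delta\}.$$

To *sample directly* means to wait for a job of the required type, serve it at the required server, and decline all other jobs.

> **Algorithm 2.** Stop whenever the horizon ends.
>
> **Stage 1 (guess).** Sample each pair directly $m_1$ times. Let $\tilde r$ be the sample means, $B$ an optimal tree for them, and $\tilde\Delta$ its reduced costs.
>
> **Stage 2 (verify).** Choose integers $n_e\in[m_1,m_2]$ that minimize $\sum_{e\notin B}\tilde\Delta_en_e$ subject to
> $$\sum_en_e\,\mathrm{kl}_\delta(\tilde r_e,r'_e)\ge a_{B'}L\qquad\forall B'\ne B,\ \ r'\in\mathcal R_{B'}.\tag{7}$$
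> If none exist, go to Stage 3. Otherwise run Algorithm 1 on $B$ for $\lceil L^3\rceil$ slots, with the parameters for $a=a_B/2$. Use tests to collect $n_e$ fresh rewards from each pair in turn. If all are collected and every fresh mean is within $\delta$ of $\tilde r_e$, go to Stage 4.
>
> **Stage 3 (recover).** Sample each pair directly $m_2$ more times. Replace $B$ by an optimal tree for these new sample means.
>
> **Stage 4 (operate).** Run Algorithm 1 on $B$ for the remaining time, with its final parameters and no tests.

## 5. Performance Analysis

Assumptions 1 and 2 are in force in all four theorems.

### 5.1. The Regret Exponent

**Theorem 1.** *Let $r$ be regular and $w^*=w_{B(r)}$.*

*(i) If $w<w^*$, every routing policy has $\mathrm{Reg}(T)\ge T^{1-w/w^*-o(1)}$, even if it knows $r$.*

*(ii) For every $w>0$, Algorithm 2 has $\mathrm{Reg}(T)\le T^{1-a_{B(r)}+o(1)}$.*

When $w<w^*$, every state of the queues leaves some set of servers exposed to a lull or a surge. Part (i) converts this exposure into regret. Part (ii) shows that learning adds nothing to the exponent.

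### 5.2. The Cost of Learning

Call a routing policy *efficient* if it satisfies the bound in Theorem 1(ii) at every regular $r$. This replaces the usual requirement of subpolynomial regret at every instance, which Theorem 1(i) can make impossible.

For regular $r$ with tree $B$, an *alternative* is a regular $r'$ that agrees with $r$ on the pairs in $B$ and has $B(r')\ne B$. Define

$$C(r,w)=\inf_{\nu\ge0}\Big\{\sum_{e\notin B}\Delta_e\nu_e:\ \sum_{e\notin B}\nu_e\,\mathrm{kl}(r_e,r_e')\ge a_{B(r')}\ \text{ for every alternative }r'\Big\}\tag{8}$$

and

$$C_\infty(r)=\sum_{(i,j)\notin B:\ \alpha_j+\beta_i<1}\frac{\Delta_{ij}}{\mathrm{kl}(r_{ij},\alpha_j+\beta_i)}.$$

**Theorem 2.** *Let $r$ be regular and $w>w_{B(r)}$.*

*(i) Every efficient policy has $\liminf_T\mathrm{Reg}(T)/\ln T\ge C(r,w)$.*

*(ii) If $r$ is generic, Algorithm 2 has $\lim_T\mathrm{Reg}(T)/\ln T=C(r,w)$.*

*(iii) $C(r,w)\le C_\infty(r)$, with equality if $w\ge\max_Bw_B$.*

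*(iv) Consider a policy that has no waiting limit, knows all arrivals in advance, and assigns each job only when its service starts. If it learns rewards only by serving jobs and has regret at most $T^{o(1)}$ at every regular matrix, then $\liminf_T\mathrm{Reg}(T)/\ln T\ge C_\infty(r)$.*

Parts (ii)–(iv) answer the question about learning slowdown for generic instances. For $w>\max_Bw_B$, removing the delay between assignment and feedback saves only $o(\ln T)$.

Congestion does enter (8), through $a_{B(r')}$. If an alternative cannot be operated well within the waiting limit, its regret is polynomial in any case. An efficient policy can then accept a larger probability of overlooking it.

## 6. Discussion

### 6.1. Job-Side vs. Server-Side Queues

A *clairvoyant schedule* knows $r$ and all arrivals. It matches jobs to server slots within the horizon, in any order, with each served job waiting between $0$ and $W$ slots. This includes every policy that obeys the waiting limit while holding unassigned jobs in job-side queues. Put

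$$w_B^\circ=\max\Big\{\max_{S\subseteq\mathcal C}\frac1{|S|\theta_S^-},\ \max_S\frac1{|S|\theta_S^+}\Big\},$$

where an empty maximum is zero.

**Theorem 3.** *Let $r$ be regular with tree $B$. The least regret of a clairvoyant schedule is $T^{1-w/w_B^\circ+o(1)}$ if $w<w_B^\circ$, and $O(1)$ if $w>w_B^\circ$. Moreover,*

$$w_B^\circ\le w_B\le2w_B^\circ,$$

*and the constant $2$ cannot be reduced.*

A router must divide its queue space between stock and free room. A clairvoyant schedule can use the whole space for whichever need is coming.

Mean waiting gives a different comparison. Remove the waiting limit and suppose that $r$ is known. A *job-side policy* keeps jobs unassigned until service and does not see future arrivals. The *mean backlog* of a policy is the expected number of waiting jobs, averaged over the $T$ slots. Define

$$m^{\rm srv}=\min\Big\{\sum_jq_j:\ q\ge0,\ q(S)\ge1/\theta_S^-\ \ \forall S\subseteq\mathcal C\Big\},$$

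$$m^{\rm job}=\min\Big\{\sum_iz_i:\ z\ge0,\ z(\partial S)\ge1/\theta_S^-\ \ \forall S\subseteq\mathcal C\Big\}.$$

**Theorem 4.** *Let $r$ be regular and known, and impose no waiting limit.*

*(i) A routing policy with regret at most $T^{o(1)}$ has mean backlog at least $(m^{\rm srv}-o(1))\ln T$. For each $\eta>0$, some routing policy has bounded regret and mean backlog at most $(m^{\rm srv}+\eta)\ln T$ for large $T$. The same statements hold for job-side policies with $m^{\rm job}$.*

*(ii) Consider instances with independent Poisson arrivals, at most $J$ servers and at least one critical server. The supremum of $m^{\rm srv}/m^{\rm job}$ over them is $\Theta(\ln J/\ln\ln J)$ as $J\to\infty$, with absolute constants.*

### 6.2. Model Ingredients

Logarithmic regret can fail without Assumption 2. Take one Poisson type of rate one and two servers with unequal rewards. In $W^2$ slots, arrivals fall short of their mean by $2W$ with probability bounded away from zero. The better server then idles for at least $W$ slots, so regret is $\Omega(T/\ln T)$ for every $w$. Most experiments in Sun et al. (2023) use integer rates and therefore fall outside our theorems.

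Our algorithms establish attainable limits. Program (3) has exponentially many constraints, and (7) ranges over all trees. We make no claim about computational efficiency or short horizons.

## 7. Numerical Example

Take two servers, independent Poisson arrivals with rates $(0.5,0.9)$, and

$$r=\begin{pmatrix}0.9&0.3\\0.6&0.3\end{pmatrix}.$$

The optimal tree sends type 1 to server 1 and splits type 2. Let $f(\rho)=1/|\theta|$, where $\theta\ne0$ solves $\rho(e^\theta-1)=\theta$. Then

$$w^*=f(1.4)+f(0.5)\approx2.19,\qquad w_B^\circ=f(1.4)\approx1.40.$$

Only the pair $(1,2)$ is off the tree. If its mean were in $(0.6,0.9)$, the optimal tree would send type 2 to server 1 and split type 1. That tree has critical value $f(1.4)+f(0.9)\approx6.23$. Alternatives with mean above $0.9$ give slack constraints in (8). Evaluating the formulas, with rounded constants, gives the following regimes.

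| Waiting limit | Optimal regret among efficient policies |
|---|---|
| $w<2.19$ | $T^{1-w/2.19+o(1)}$ |
| $2.19<w<6.23$ | $(0.262\,w+o(1))\ln T$ |
| $w\ge6.23$ | $(1.63+o(1))\ln T$ |

## 8. Concluding Remarks

For generic instances, we have found the optimal regret exponent at every logarithmic waiting limit, and the optimal learning constant above the critical limit. We have also quantified the waiting caused by assigning jobs on arrival.

Two questions remain. At $w=w^*$, we show only that regret is at most $T^{o(1)}$. For job-side policies that cannot see the future, the critical limit lies between $w_B^\circ$ and $w_B$, and we do not determine it.

# E-Companion

## EC.1. Proofs Related to Algorithm 1

*Proof of Lemma 1.* Up to signs, the constraint matrix of (1) is the incidence matrix of the graph with the root row deleted. The support of a vertex is therefore a forest. A component without the root would have total arrival rate equal to its number of servers, contradicting Assumption 2. So the support is a spanning tree, and every vertex is nondegenerate.

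At a unique nondegenerate optimum, every nonbasic variable has positive reduced cost. This gives the claims about $\Delta_{ij}$ and $\alpha_j$. Some server $j$ is adjacent to the root. It has $\alpha_j=0$, so $\beta_i\ge r_{ij}>0$ for all $i$.

Finally, (2) follows from $R^*=\sum_j\alpha_j+\sum_i\lambda_i\beta_i$ and the identities

$$\sum_jN_{ij}+U_i=\sum_tA_i(t),\qquad N_{0j}+\sum_iN_{ij}=T.\tag{EC.1}$$

This completes the proof. □

The next lemma covers both kinds of queue. Fix a dimension $d$, a vector $q\in\mathbb R_+^d$, scales $s_k^\pm\in(0,\infty]$ and $a>0$. For $p\ge2$, set

$$V(z)=\Big(\sum_k\big\{([z_k]^+/s_k^+)^p+([z_k]^-/s_k^-)^p\big\}\Big)^{1/p},$$

with $\nabla V:=0$ where $V=0$.

Suppose that a rule maps $y\in\mathbb R^d$ and an arrival vector $A$ to a move $\xi(y,A)$ with $\|\xi\|_1\le|A|+J$. Put $\Psi(y)=\mathbb Ee^{\langle y,\xi(y,A)\rangle}$. We require two conditions.

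**(a)** For each $A$, the map $y\mapsto\langle y,\xi(y,A)\rangle$ is linear on each closed cone obtained by fixing the order of $0,y_1,\dots,y_d$.

**(b)** $\Psi(\pm a\mathbf 1_P/s^\pm(P))<1$ for each sign and each nonempty $P$ with $s^\pm(P)<\infty$.

Let $X(0)=0$ and $Z(t)=X(t)-g(t)q$. Let $X(t)$ be the coordinatewise projection of

$$X(t-1)+\xi\big(\nabla V(Z(t-1)),A(t)\big)+\zeta(t)$$

onto a product of closed intervals containing $0$ and $Lq$. Here $\|\zeta(t)\|_1\le2\chi(t)$, and $\chi(t)$ is a Bernoulli($\epsilon$) variable independent of the past and of $A(t)$.

**Lemma EC.1.** *Under (a) and (b), there are $p,\epsilon,K$ such that $\mathbb Ee^{aV(Z(t))}\le K$ for all $T$, $n$ and $t\le n$.*

*Proof.* We may assume that some scale is finite. By continuity, there are $a'>a$ and $\gamma<1$ such that every quantity in (b) is at most $\gamma$ when $a$ is replaced by any number in $[a,a']$.

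Define $h(y)=\sum_k(s_k^+[y_k]^++s_k^-[y_k]^-)$, with $\infty\cdot0=0$. Suppose that $h(y)\in[a,a']$. Decomposing $[y]^+$ and $[y]^-$ into level sets writes $y$ as a convex combination of vectors $\pm h(y)\mathbf 1_P/s^\pm(P)$. These vectors lie in a common cone with $y$, and (a) makes $\Psi$ convex on that cone. Hence

$$\Psi(y)\le\gamma\qquad\text{whenever }a\le h(y)\le a'.\tag{EC.2}$$

Choose $p\ge2$ with $ad^{1/p}\le a'$. Let $Mz=(z_k/s_k^+,-z_k/s_k^-)_k$, so that $V(z)=\|[Mz]^+\|_p$. Suppose that $V(z)>0$, and let $u$ be the gradient of $\|\cdot\|_p$ at $[Mz]^+$. It is nonnegative, has dual norm one, and has at most one nonzero entry for each $k$. Thus $y=\nabla V(z)=M^\top u$ satisfies $h(y)=\|u\|_1\in[1,d^{1/p}]$. By (EC.2), $\Psi(ay)\le\gamma$.

We have $V(z+\xi)\le\|[Mz]^++M\xi\|_p$. The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-smooth in $\|\cdot\|_p$. Together with $\sqrt{1+x}\le1+x/2$, this gives

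$$V(z+\xi)\le V(z)+\langle y,\xi\rangle+\frac{(p-1)\|M\xi\|_p^2}{2V(z)}.$$

Choose $c$ with $\|M\xi\|_p\le c\|\xi\|_1$ for all $\xi$, and put $Y=c(|A|+J)$. Both $|V(z+\xi)-V(z)|$ and $|\langle y,\xi\rangle|$ are at most $Y$. For $\xi=\xi(y,A)$ and $V(z)\ge v$, it follows that

$$\mathbb Ee^{a(V(z+\xi)-V(z))}\le\gamma+\mathbb E\Big[e^{aY}\big(e^{a\min\{2Y,\ pY^2/v\}}-1\big)\Big].$$

By Assumption 1 and dominated convergence, we can fix $v$ so that the right side equals some $\gamma'<1$.

The perturbation $\zeta(t)$ and the motion of the target multiply this bound by at most $e^{ac\epsilon\|q\|_1}(1+\epsilon e^{2ac})$. Choose $\epsilon$ so that this factor is at most $1/\sqrt{\gamma'}$. The projection moves each coordinate toward its target without crossing it, so it cannot increase $V$. From a state with $V<v$, the next exponential moment is bounded by a constant $K'$. Therefore

$$\mathbb Ee^{aV(Z(t))}\le\sqrt{\gamma'}\ \mathbb Ee^{aV(Z(t-1))}+K'.$$

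Iterating from $Z(0)=0$ proves the lemma. □

*Proof of Proposition 1.* For (i), take an optimal $q^*$ in (3) and set $q_j=aq_j^*+(w-aw_B)/2$.

For (ii), the singleton constraints show that all scales are positive. The index in Algorithm 1 is $V^{p-1}\nabla V$, so it produces the same choices as $\nabla V$. Before tests and clipping to $[0,W]$, the move satisfies

$$\langle y,\xi\rangle=\sum_iA_i\min_{j:(i,j)\in B}y_j-\sum_jy_j.$$

Condition (a) holds. This expression equals $\theta(A_S^+-|S|)$ at $y=\theta\mathbf 1_S$, and $\theta(|S|-A_S^-)$ at $y=-\theta\mathbf 1_S$. So (4) and (5) imply (b). A test changes the move by at most $2$ in $\ell_1$ norm. Lemma EC.1 therefore applies with $X=Q$.

A critical server can idle in slot $t$ only if $Q_j(t-1)=0$. In that case $V(Z(t-1))\ge g(t-1)$. By Markov's inequality, its expected number of idle slots is at most

$$K\sum_{t=0}^{n-1}e^{-ag(t)}\le K\Big(\frac2{1-e^{-a\epsilon}}+nT^{-a}\Big).$$

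An overflow at $j$ in slot $t$ requires $Q_j(t-1)+|A(t)|>wL$. This implies $V(Z(t-1))\ge L-c|A(t)|$. At most $|A(t)|$ jobs overflow, and $A(t)$ is independent of the past. The expected overflow in one slot is thus at most

$$KT^{-a}\,\mathbb E\big[|A|e^{ac|A|}\big].$$

Also, $Q_j(t)\le g(t)q_j+s_j^+V(Z(t))$. This gives the bound on $\mathbb EQ_j(t)$. Since $g(n)=0$, it also shows that $O(1)$ jobs in expectation are declined because they would finish after slot $n$.

For (iii), making the scales of one sign infinite removes that sign from (b). The estimate for idle slots uses only $s^-$, and the estimates for declined jobs use only $s^+$. □

## EC.2. Proofs of the Lower Bounds

We use the following form of Cramér's lower bound.

**Lemma EC.2.** *Let $X_k$ be i.i.d. with negative mean and an everywhere finite moment generating function. Suppose that $\theta=\sup\{u>0:\mathbb Ee^{uX_1}<1\}$ is finite. As $b\to\infty$, there is a deterministic $n=O(b)$ with*

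$$\mathbb P(X_1+\dots+X_n>b)\ge e^{-\theta b-o(b)}.$$

*Proof.* We have $\mathbb Ee^{\theta X_1}=1$. Under the law tilted by $e^{\theta X_1}$, the increments have mean $\mu>0$ and positive variance. Take $n=\lceil b/\mu\rceil$. By the central limit theorem, their sum lies in $(b,b+\sqrt n]$ with tilted probability bounded away from zero. On that event, the likelihood ratio back to the original law is at least $e^{-\theta(b+\sqrt n)}$. □

*Proof of Theorem 1(i).* Fix $a\in(w/w^*,1)$. For large $T$, we have $W/(aL)<w^*$. So for every state $Q\in[0,W]^J$, the pair $v=W/(aL)$, $q=Q/(aL)$ violates a constraint of (3). There are two cases, and the relevant exponent is finite in both.

First suppose that $Q(S)<aL/\theta_S^-$ for some $S\subseteq\mathcal C$. By Lemma EC.2, the sum of $|S|-A_S^-$ over a suitable $O(L)$ following slots exceeds $Q(S)$ with conditional probability at least $T^{-a-o(1)}$. On that event, the queued jobs and the arrivals from $\partial S$ cannot fill all slots of $S$. Some server in $S$ idles or serves a newly arrived job off the tree.

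Otherwise, $W|S|-Q(S)<aL/\theta_S^+$ for some $S$. With the same lower bound on probability, the sum of $A_S^+-|S|$ exceeds the free room $W|S|-Q(S)$. Some newly arrived job is then declined or assigned off the tree, and it becomes a fault.

Divide the horizon into $\Omega(T/L)$ disjoint windows long enough for this argument. The faults found in different windows are distinct. By (2), $\mathrm{Reg}(T)\ge T^{1-a-o(1)}$. Now let $a\downarrow w/w^*$. □

*Proof of Theorem 2(i).* Let $x^*$ solve (1), put $B=B(r)$, and fix an alternative $r'$. Some edge $v$ lies in $B$ but not in $B(r')$. It may be an edge to the root. Let

$$F=\{N_v\ge x_v^*T/2\}.$$

Under $r$, efficiency gives regret at most $T^{o(1)}$. By (2), the counts of nontree edges and of unserved jobs are $o(T)$ in probability. The tree columns form an invertible matrix, so (EC.1) and the law of large numbers give $N_v/T\to x_v^*>0$. Thus $\mathbb P_r(F)\to1$.

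Under $r'$, the count $N_v$ has a positive coefficient in (2). Efficiency and Markov's inequality give $\mathbb P_{r'}(F)\le T^{-a_{B(r')}+o(1)}$.

The two laws of the history differ only in the observed rewards. The chain rule and data processing yield

$$\sum_{e\notin B}\mathbb E_rN_e\ \mathrm{kl}(r_e,r_e')\ \ge\ \mathbb P_r(F)\ln\frac1{\mathbb P_{r'}(F)}-\ln2\ \ge\ (a_{B(r')}-o(1))L.$$

Take a sequence of horizons attaining $\liminf\mathrm{Reg}(T)/L$, which we may assume is finite. By (2), the vectors $(\mathbb E_rN_e/L)_{e\notin B}$ are bounded along it. Any limit point is feasible in (8), and (2) gives the claim. □

*Proof of Theorem 2(iii) and (iv).* An alternative $r'$ gives the tree $B$ the same dual prices as $r$ does. Since $B$ is not optimal for $r'$, some pair off the tree has $r'_{ij}>\alpha_j+\beta_i$. Set

$$\nu_{ij}=\frac1{\mathrm{kl}(r_{ij},\alpha_j+\beta_i)}\quad\text{if }\alpha_j+\beta_i<1,$$

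and $\nu_{ij}=0$ otherwise. This vector is feasible in (8), so $C(r,w)\le C_\infty(r)$.

Conversely, raise one entry off the tree to $\alpha_j+\beta_i<1$. The optimal face becomes a segment parametrized by $x_{ij}$. A slightly larger value makes the far endpoint uniquely optimal, and so gives an alternative. When every right side in (8) is one, these alternatives force each $\nu_{ij}$ to be at least the displayed value. This proves (iii).

The proof of (i) used neither the waiting limit nor the timing of assignments. It also allows the arrivals to be revealed at time zero. Under the hypothesis of (iv), it applies with every right side equal to one. □

## EC.3. Proofs Related to Algorithm 2

*Proof of Theorem 1(ii).* Stages 1–3 have expected total length $O(L^3)$. By Wald's identity, they produce $O(L^3)$ faults in expectation.

We next bound the probability of using a wrong tree in Stage 4. Condition on Stage 1, and suppose that $B\ne B(r)$ and that (7) is feasible. Generate the test rewards from independent lists, one for each pair. Verification can succeed only if, for every $e$, the mean of the first $n_e$ entries is within $\delta$ of $\tilde r_e$. By independence and Chernoff's bound, this has probability at most

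$$\exp\Big(-\sum_en_e\,\mathrm{kl}_\delta(\tilde r_e,r_e)\Big)\le T^{-a_{B(r)}}.$$

The last inequality is (7) with $r'=r$.

Since $\mathcal R_{B(r)}$ is open, Hoeffding's inequality shows that Stage 3 selects a wrong tree with probability $e^{-\Omega(L^2)}$. A wrong tree costs $O(T)$ in conditional expectation. Its total contribution to regret is therefore

$$O\big(T^{1-a_{B(r)}}\big).\tag{EC.3}$$

With the correct tree, Stage 4 is bounded by (6). Adding the contributions proves the claim. □

**Lemma EC.3.** *Let $r$ be generic. For large $T$, uniformly over $\|\tilde r-r\|_\infty\le\delta/2$, Stage 1 selects $B(r)$, program (7) is feasible, and its solution satisfies*

$$\sum_e\Delta_en_e\le(C(r,w)+o(1))L.$$

*Proof.* The first claim holds because $\mathcal R_{B(r)}$ is open. Write $B=B(r)$. Fix $\eta>0$ and a feasible $\nu$ in (8). Consider the quotas

$$n_e=m_2\quad(e\in B),\qquad n_e=\max\{m_1,\lceil(1+\eta)\nu_eL\rceil\}\quad(e\notin B).$$

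Suppose that they violate (7) along a sequence with $T\to\infty$. Passing to a subsequence, the violating matrices belong to one set $\mathcal R_{B'}$ and converge to a point $r'$ in its closure.

Since $m_2/L\to\infty$, Pinsker's inequality gives $r'_e=r_e$ for $e\in B$. Lower semicontinuity of $\mathrm{kl}$ gives

$$(1+\eta)\sum_{e\notin B:\ \nu_e>0}\nu_e\,\mathrm{kl}(r_e,r_e')\le a_{B'}.$$

The restriction of $r$ to $B$ lies in the closure of the projection of $\mathcal R_{B'}$. By genericity, it lies in the projection itself. So there is an alternative $r''\in\mathcal R_{B'}$.

Because $\mathcal R_{B'}$ is open and convex, $(1-u)r'+ur''$ is an alternative for every $u\in(0,1]$. For small $u$, it violates the constraint on $\nu$ in (8), since $a_{B'}>0$. This is a contradiction, so the quotas above are feasible for large $T$.

Finally, $\tilde\Delta_e/\Delta_e\to1$ uniformly for $e\notin B$. The quotas chosen by the algorithm therefore cost at most $(1+\eta)L\sum_e\Delta_e\nu_e+o(L)$. Let $\eta\downarrow0$ and take the infimum over $\nu$. □

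*Proof of Theorem 2(ii).* Stage 1 costs $O(\sqrt L)$. By Hoeffding's inequality, a mean of at least $m_1$ rewards differs from its expectation by more than $\delta/2$ with probability at most $2\exp(-L^{1/4}/2)=o(L^{-3})$.

Suppose that the Stage 1 estimates are accurate to $\delta/2$. By Lemma EC.3, Stage 2 runs on $B(r)$. Its tests contribute at most $(C(r,w)+o(1))L$ to (2). By Proposition 1, its idle slots and declined jobs contribute $O(1)$.

While a quota is unfilled, each slot supplies a required test with conditional probability at least $\epsilon\min_i\mathbb P(A_i\ge1)>0$. The waiting limit always leaves room for the first new job at a server. For large $T$, every test in the first half of the run finishes within the run. Only $O(L^2)$ tests are needed, so all quotas are filled except with probability $e^{-\Omega(L^3)}$.

If the fresh means are also accurate to $\delta/2$, verification succeeds. Inaccurate guesses and visits to Stage 3 thus have probability $o(L^{-3})$. Their cost within Stages 2 and 3 is $o(1)$.

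The horizon interrupts Stage 2 with probability $o(1)$. This leaves at most $JW$ additional jobs unserved and costs $o(L)$.

Since $w>w_{B(r)}$, (6) and (EC.3) show that Stage 4 costs $O(1)$. Hence $\limsup\mathrm{Reg}(T)/L\le C(r,w)$. Algorithm 2 is efficient, so part (i) gives the reverse inequality. □

## EC.4. Proofs Related to Job-Side Queues

*Proof of Theorem 3.* For the lower bound, consider a window $(t,t+n]$. The slots in $(t+W,t+n]$ can serve only jobs that arrive in the window. So a fault occurs if the sum of $|S|-A_S^-$ over the window exceeds $W|S|$ for some $S\subseteq\mathcal C$.

Likewise, jobs arriving in the window can be served only in $(t,t+n+W]$. One of them is a fault if the sum of $A_S^+-|S|$ exceeds $W|S|$.

Choose the set and sign that attain $w_B^\circ$. By Lemma EC.2, a window of length $O(L)$ produces a fault with probability at least $T^{-w/w_B^\circ-o(1)}$. Summing over disjoint windows gives the lower bound.

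For the upper bound, fix $a>0$ with $aw_B^\circ<w$. Simulate two copies of Algorithm 1 on the same arrivals, with $n=T$ and no tests.

- The first uses $q=w\mathbf 1$ and $s^+=\infty$. It satisfies (4), so it leaves $O(1+T^{1-a})$ critical slots idle in expectation.
- The second uses $q=0$ and $s^-=\infty$. It satisfies (5), so it leaves $O(1+T^{1-a})$ jobs unserved in expectation.

Each copy gives a matching between jobs and server slots that respects the tree and the waiting limit. We use the theorem of Mendelsohn and Dulmage (1958). It states that the union of two bipartite matchings contains a matching that covers all left vertices covered by the first and all right vertices covered by the second.

Take the slots as left vertices and the jobs as right vertices. The resulting clairvoyant schedule has $O(1+T^{1-a})$ faults in expectation. If $w>w_B^\circ$, take $a=1$. If $w<w_B^\circ$, let $a\uparrow w/w_B^\circ$.

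Every feasible point of (3) has $v|S|\ge1/\theta_S^\pm$ for each relevant set and sign, so $w_B\ge w_B^\circ$. The point $v=2w_B^\circ$, $q=w_B^\circ\mathbf 1$ is feasible, so $w_B\le2w_B^\circ$.

For sharpness, use the example of Section 7 with rates $(1-u,2u)$, and let $u\downarrow0$. Since $f(1\pm u)\sim1/(2u)$, we have $w_B\ge f(1+u)+f(1-u)\sim1/u$, while $w_B^\circ\sim1/(2u)$. □

*Proof of Theorem 4(i).* Fix $a\in(0,1)$ and $S\subseteq\mathcal C$ with $\theta_S^-<\infty$. Under routing, define the stock of $S$ to be the number of jobs queued at $S$. Under a job-side policy, define it to be the number of waiting jobs with types in $\partial S$.

Let $F_t$ be the event that this stock is below $aL/\theta_S^-$ at time $t$. Given $F_t$, Lemma EC.2 gives a fault at $S$ within $O(L)$ slots with probability at least $T^{-a-o(1)}$, except in the last $O(L)$ slots. Each fault is counted for $O(L)$ values of $t$. Regret at most $T^{o(1)}$ therefore implies

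$$\sum_t\mathbb P(F_t)\le T^{a+o(1)}=o(T).$$

There are finitely many sets $S$. So for a fraction $1-o(1)$ of slots in expectation, the backlog vector divided by $aL$ is feasible for the relevant program. Letting $a\uparrow1$ proves both lower bounds.

For routing, increase each coordinate of an optimal $q$ slightly and choose $w$ large. Proposition 1 with $a=1$ gives the upper bound.

For job-side queues, increase each coordinate of an optimal $z$ slightly. We apply Lemma EC.1 to the $I$ queue lengths, with target vector $z$, $a=1$, $s_i^-=z_i$ and a large common finite scale $s_i^+$. The projection is onto $[0,\infty)^I$.

Each critical server requests a job from a neighboring type with the largest $y_i$. Each other server does so only if that largest value is positive. The move is the arrival vector minus the requests, and it satisfies (a). We check (b) for a set $P$ of types.

- For the negative sign, put $\theta=1/z(P)$. Let $S$ consist of the critical servers whose neighbors all lie in $P$. The exponent is $\theta(|S|-\sum_{i\in P}A_i)$. If $S$ is empty, (b) is immediate. Otherwise $\partial S\subseteq P$, so the exponent is at most $\theta(|S|-A_S^-)$, and $\theta\le1/z(\partial S)<\theta_S^-$.
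- For the positive sign, put $\theta=1/s^+(P)$. Let $S$ consist of the servers adjacent to $P$. The exponent is at most $\theta(A_S^+-|S|)$, and $\theta<\theta_S^+$ when the common scale is large.

A critical server can idle only if some queue starts the slot with fewer than $J$ jobs. This requires $V\ge g(t-1)-O(1)$. As in Proposition 1, the expected number of such slots is $O(1)$, and so is the expected final backlog. The mean backlog is at most $L\sum_iz_i+O(1)$. □

*Proof of Theorem 4(ii).* For $S\subseteq\mathcal C$, let $\sigma(S)=\lambda(\partial S)-|S|$. This is the fluid flow from $\partial S$ to servers outside $S$. For Poisson arrivals, $\theta=\theta_S^-$ solves

$$1+\frac{\sigma(S)}{|S|}=\frac\theta{1-e^{-\theta}}.$$

The right side lies between $1+\theta/2$ and $1+\theta$. Hence

$$\frac{|S|}{2\sigma(S)}\le\frac1{\theta_S^-}\le\frac{|S|}{\sigma(S)}.\tag{EC.4}$$

Call $S$ *connected* if $S\cup\partial S$ is connected in the tree. The moment generating function factors over the components of $S$, so $\theta_S^-$ is at least their smallest exponent. It therefore suffices to check connected sets in both programs.

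**Upper bound.** Root the tree at $0$ and fix an integer $b\ge2$. We split children into heavy and light, in the manner of Sleator and Tarjan (1983).

Let $n_j$ count the servers in the subtree of server $j$, including $j$. Call a child $j$ of type $i$ *heavy* if its subtree contains at least a fraction $1/b$ of the servers below $i$, and *light* otherwise. A type has at most $b$ heavy children. A path from the root meets at most $\log_bJ$ light servers.

Let $S_i$ consist of all servers in the subtrees of the light children of $i$. When it is nonempty, $\sigma(S_i)$ is the flow from $i$ to its parent and its heavy children.

Take an optimal $z$ for $m^{\rm job}$. Starting from $q=0$, do the following for every type $i$:

- Add $z_i$ to the stock of its parent and of each heavy child.
- Add $n_j/\sigma(S_i)$ to the stock of each light child $j$.

Let $S\subseteq\mathcal C$ be connected. The top vertex of $S\cup\partial S$ is a type $i$, and all other types in $\partial S$ have their parent in $S$. If $S$ contains a heavy child of $i$, then $q(S)\ge z(\partial S)\ge1/\theta_S^-$. Otherwise $\sigma(S)\ge\sigma(S_i)$, and the light children of $i$ in $S$ hold at least $|S|/\sigma(S_i)\ge1/\theta_S^-$. So $q$ is feasible.

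The additions of the first kind total at most $(b+1)m^{\rm job}$. By (EC.4), those of the second kind for type $i$ total $|S_i|/\sigma(S_i)\le2z(\partial S_i)$. Each type belongs to at most $1+\log_bJ$ of the sets $\partial S_i$. Hence

$$m^{\rm srv}\le(b+3+2\log_bJ)\,m^{\rm job}.$$

Taking $b=1+\lceil\sqrt{\ln J}\rceil$ gives the upper bound.

**Lower bound.** Fix an integer $b\ge2$ and a small $u>0$. We construct a tree and its flows in levels $k=0,\dots,b-1$.

- A level-$k$ *group* has $(2b)^k$ critical servers, one of which is its head.
- A level-$k$ *hub* is a type. It sends flow $2^ku/b$ to the head of each of $b$ level-$k$ groups, and flow $2^ku$ to its parent server.
- The head of each group at level $k\ge1$ is the parent of one hub at level $k-1$.
- There is one hub at level $b-1$. Its parent is the only noncritical server.
- Each group has a private type that fills the remaining capacity of all its servers.

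Level $k$ has $b^{b-k}$ groups and $b^{b-k-1}$ hubs. The number of servers is $1+b^b(2^b-1)\le(2b)^b$.

To make this tree uniquely optimal, take $\beta_i=1/2$ for all types, $\alpha_j=1/4$ at critical servers and $\alpha_j=0$ at the other server. Set $r_{ij}=\alpha_j+\beta_i$ on the tree and $r_{ij}=1/4$ off it.

A level-$k$ group has $\sigma\le3\cdot2^ku$. By (EC.4), it needs server-side stock at least $b^k/(6u)$. Summing over the groups gives

$$m^{\rm srv}\ge\frac{b^{b+1}}{6u}.$$

For job-side stock, put $8b^k/u$ on each level-$k$ hub and $4/u$ on each level-zero private type. Add $2(2b)^b$ to every private type. The total is at most $13b^b/u$ for small $u$. By (EC.4), it remains to check that $z(\partial S)\ge|S|/\sigma(S)$ for connected $S$.

If $S$ contains some but not all of a group, then $\sigma(S)\ge1/2$ for small $u$. The stock added to the private types is then enough.

Otherwise, $S$ is a union of groups. Let its top hub have level $k$, and let $S$ contain $c$ of that hub's groups. Then $|S|\le2c(2b)^k$ and $\sigma(S)\ge2^ku$. There are $cb^k$ level-zero groups at or below these $c$ groups.

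If $S$ contains at least half of them, then

$$z(\partial S)\ge2cb^k/u\ge|S|/\sigma(S).$$

If it contains fewer than half, consider the highest missing groups below the $c$ groups. One at level $l\le k-1$ contributes $2^lu/b$ to $\sigma(S)$ and accounts for $b^l$ level-zero groups. Its contribution per level-zero group is at least $2^{k-1}u/b^k$. Hence $\sigma(S)\ge c2^{k-2}u$, and

$$|S|/\sigma(S)\le8b^k/u.$$

The stock at the top hub covers this amount.

We have shown that $m^{\rm srv}/m^{\rm job}\ge b/78$. An arbitrarily small perturbation of the rates enforces Assumption 2 and preserves the optimal tree. Both program values vary continuously, so the ratio remains at least $b/80$. Choosing the largest $b$ with $(2b)^b\le J$ gives a ratio of order $\ln J/\ln\ln J$. □
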